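# The Limits of Re-clustering: A Percolation Threshold for Variable Target Cluster Particle Filters on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable target Markov random field scalable particle filter (VT-MRF-SPF) of Ning (2024) regroups its targets into clusters as they enter and leave. We ask how much accuracy regrouping can buy. Targets occupy the sites of a $d$-dimensional grid, $d\ge2$, independently with probability $p$ at each time. The occupied set is observed, and interactions are between nearest neighbors. Let $p_c$ be the site percolation threshold of $\mathbb Z^{d+1}$.

For $p>p_c$ we construct finite-state, time-periodic models with arbitrarily weak interactions on which the average single-site error with $N$ particles, maximized over time and grid size, is at least $c(\log N)^{-1/d}$. This holds for every online choice of clusters made before the current particles are drawn. If the clusters depend only on boundedly many recent target sets, as in the VT-MRF-SPF, such models exist for every $p>0$.

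Both the exponent and the threshold are sharp. For bounded weights and weak interactions, fixed cubes attain the logarithmic rate. For bounded weights and $p<p_c$, clusters that remember past contacts attain a polynomial rate.

**Keywords:** sequential Monte Carlo, Markov random fields, time-varying graphs, lower bounds, percolation.

## 1. Introduction

Subsection 1.1 poses the question, Subsection 1.2 gives the answer, and Subsection 1.3 describes the layout.

### 1.1. Background and motivation

A particle filter can need exponentially many particles in the dimension of the observations (Bengtsson et al., 2008). Rebeschini and van Handel (2015a) avoid this by weighting and resampling each block of a fixed partition separately. For weakly dependent models on a $d$-dimensional grid, they bound the average local error by $C(\log N)^{-1/d}$, uniformly in time and grid size.

This rate is slow, and the partition is the natural thing to tune. Bertoli and Bishop (2014) cycle through several partitions, and Min et al. (2022) choose one by spectral clustering. Ning (2024), building on the model of Khan et al. (2005), lets the set $k_t$ of targets vary and uses a partition $\mathcal B(k_t)$ that varies with it. That paper bounds the bias and the variance by local quantities and recommends small clusters. Its mixing assumption caps the cluster size, so its bounds do not determine how the best error behaves as $N$ grows.

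Variable targets give a new reason to hope for a fast rate, because absent targets break up the interaction graph. If the graph falls into small pieces at every time, the pieces can serve as clusters, and no interaction is ever cut. We show that this is not enough, and we identify the densities at which a fast rate can be guaranteed.

### 1.2. Our contributions

Consider nearest-neighbor models on grids of dimension $d\ge2$, with observed targets that are present independently with probability $p>0$. The table gives the best error that can be guaranteed, uniformly in time and grid size, for all models with bounded weights and weak interactions. Here $p_c$ is the threshold of the *space–time* lattice $\mathbb Z^{d+1}$.

| Information used to form clusters | $p<p_c$ | $p>p_c$ |
|---|---|---|
| A fixed number of recent target sets | $\Theta((\log N)^{-1/d})$ | $\Theta((\log N)^{-1/d})$ |
| All targets and data so far, and earlier particles | $O(N^{-\alpha})$ | $\Theta((\log N)^{-1/d})$ |

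The main contribution is the lower bound, Theorem 3.1. We know of no earlier lower bound for block particle filters that holds across all partitions. Its case $p=1$ shows that the rate of Rebeschini and van Handel is optimal in the present model class, even with adaptive partitions.

The proof charges an algorithm for every large cluster, and also for every pair of targets that it separates although a short path in the past connects them. The second charge needs a new construction. It turns a lost correlation into an error at a single site, for every $N$ and whatever clusters are used afterwards.

Several ingredients are borrowed. The charge for large clusters is a form of the weight collapse of Bengtsson et al. (2008). Noisy observations of products of spins appear in Rebeschini and van Handel (2015b). Deriving isoperimetry for percolation by coarse-graining follows Benjamini and Mossel (2003) and Pete (2008).

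The upper bounds serve to show sharpness, and they adapt known ideas. The rule in Theorem 3.4 is the cluster-merging scheme that Aharonov (2000) related to space–time percolation for noisy quantum circuits. Theorem 3.5 carries the rate and tools of Rebeschini and van Handel (2015a) over to the present algorithm.

The lower bound concerns this algorithm, and other methods can filter our hard models exactly. We do not treat $p=p_c$. Nor do we treat partitions computed from the very particles that are about to be weighted, as in Min et al. (2022), although an independent pilot sample is allowed.

### 1.3. Organization of the paper

Section 2 sets up the model, Section 3 states the results, and Section 4 gives the examples. The supplementary material after the references contains the proofs.

## 2. Model description

We specialize the model of Ning (2024) to a grid and then describe its space–time geometry.

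### 2.1. Hidden spatiotemporal Markov random field of varying dimension

Let $V=\{1,\dots,n\}^d$ with $d\ge2$. Put $k_0=\emptyset$. For $t\ge1$, each $v\in V$ belongs to the identifier set $k_t$ with probability $p$, independently over $(t,v)$ and independently of earlier states and observations. Thus the entering and staying probabilities are equal. The identifiers index the observations, and we treat them as known. Write $N_t(v)$ for the set of grid neighbors of $v$ in $k_t$.

Single-site states and observations take values in Polish spaces. Given the identifiers, the transition and measurement densities are

$$
\prod_{v\in k_t}f_t^v\big(x_t^v\mid x_{t-1}^{k_{t-1}\cap\{v\}}\big)\,\widetilde f_t^v\big(x_t^v,x_t^{N_t(v)}\big)
\qquad\text{and}\qquad
\prod_{v\in k_t}g_t^v(y_t^v\mid x_t^v).
$$

Each $f_t^v$ is itself a probability density. We write $G_t^v=g_t^v\widetilde f_t^v$, viewed as a function of $x_t$.

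### 2.2. Space–time percolation

Call $(t,v)$ *open* if $v\in k_t$. The open sites form Bernoulli site percolation on a part of $\mathbb Z^{d+1}$, and $p_c$ denotes the critical probability of that lattice. An edge is *spatial* if its endpoints have the same time, and *temporal* otherwise. Distances between sites are in the supremum norm unless stated otherwise.

## 3. Main results

Subsections 3.1–3.4 fix the distances, algorithm, error criterion and assumptions. Subsection 3.5 gives the lower bound, and Subsection 3.6 gives the upper bounds.

### 3.1. Notations and distances

For random probability measures and a set $J$ of targets, let

$$
|\!|\!|\mu-\nu|\!|\!|_J=\sup_h\,\mathbb E\big[\,|\mu(h)-\nu(h)|^2\mid k,y\,\big]^{1/2}.
$$

The supremum is over functions $h$ of $x^J$ with $|h|\le1$, and $(k,y)$ denotes all identifiers and observations. We omit $J$ when $h$ may depend on all coordinates. The total variation distance is $\|\mu-\nu\|=\sup_{|h|\le1}|\mu(h)-\nu(h)|$. The *ratio* of a positive function is its supremum divided by its infimum.

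### 3.2. Algorithm

Let $\mathsf P_t$ be the kernel with density $\prod_vf_t^v$, and let $\mathsf C_t$ reweight a measure by $\prod_vG_t^v$. The true filter satisfies

$$
\pi_t=\mathsf C_t\mathsf P_t\pi_{t-1}.\tag{1}
$$

At time $t$, the cluster particle filter takes three steps.

1. Choose a partition $\mathcal B_t$ of $k_t$.
2. Draw $x_t^1,\dots,x_t^N$ independently from $\mathsf P_t\widehat\pi_{t-1}$.
3. For $B\in\mathcal B_t$, form normalized weights $W_t^{B,j}\propto\prod_{v\in B}G_t^v(x_t^j)$, and set

$$
\widehat\pi_t^B=\sum_{j=1}^NW_t^{B,j}\delta_{x_t^{B,j}},\qquad
\widehat\pi_t=\bigotimes_{B\in\mathcal B_t}\widehat\pi_t^B.
$$

This is Algorithm 1 of Ning (2024), with known identifiers and a free choice of partition. That paper also gives an operator formula, which differs from its pseudocode when an interaction crosses a cluster boundary. We follow the pseudocode.

### 3.3. Problem formulation

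An *online rule* chooses $\mathcal B_t$ as a function of $k_1,\dots,k_t$, of $y_1,\dots,y_t$, of all particles drawn before time $t$, and of an independent random seed. The function may depend on $t$, $n$, $N$ and the model. Clusters may have any size and need not be connected.

A rule has *window $m$* if it uses only $k_{t-m+1},\dots,k_t$ and the seed. The partitions $\mathcal B(k_t)$ of the VT-MRF-SPF have window 1, as do fixed and cyclic partitions.

We measure the average single-site error

$$
\mathcal E_t=n^{-d}\,\mathbb E\sum_{v\in k_t}|\!|\!|\widehat\pi_t-\pi_t|\!|\!|_{\{v\}}.
$$

A single site always lies inside one cluster. The algorithm is therefore never asked to report a correlation between two clusters.

### 3.4. Assumption

The upper bounds use the following conditions, uniformly over times, sites, identifiers and observations.

**(A1) Bounded weights.** Each $G_t^v$ has ratio at most $R<\infty$.

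**(A2) Weak interactions.** Each $f_t^v$ and $\widetilde f_t^v$ has ratio at most $\rho$, where $\rho=\rho(d)>1$ is defined by $5^{d+1}\big(1-\rho^{-(2d+3)}\big)=1/2$.

### 3.5. Algorithmic error lower bound

**Theorem 3.1.** *Let $d\ge2$ and $\delta\in(0,1)$. Consider either*

*(a) $p>p_c$ and the class of all online rules, or*

*(b) any $p\in(0,1]$ and the class of rules with a given window $m$.*

*There are constants $c,C>0$, an integer $\tau\ge2$, and for each $n$ a model of time period $\tau$, with the following properties. The single-site spaces are finite and do not depend on $n$. All $f_t^v$, $\widetilde f_t^v$ and $g_t^v$ take values in $[1-\delta,1+\delta]$. For every rule in the class, every $N\ge2$, every $n\ge C(\log N)^{1/d}$ and every positive multiple $T$ of $\tau$,*

$$
\mathcal E_{T-1}+\mathcal E_T\ge c\,(\log N)^{-1/d}.
$$

*If the rule uses only clusters of at most $b$ sites and $n\ge Cb^{1/d}$, then $\mathcal E_{T-1}+\mathcal E_T\ge c\,b^{-1/d}$ for every $N$. The constants depend only on $d$, $p$, $\delta$ and, in case (b), $m$.*

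For any $R>1$, these models satisfy (A1) and (A2) once $\delta$ is small. Strengthening the mixing assumption therefore cannot improve the exponent. The last assertion of the theorem shows that keeping clusters small leaves an error that no number of particles removes.

The proof uses two known results. Call a cube of side $2M$ in $\mathbb Z^{d+1}$ *sound* if its open sites have a connected component that meets every face, and all other components have diameter less than $M-1$.

**Theorem 3.2** (Grimmett and Marstrand, 1990; Penrose and Pisztora, 1996). *For site percolation with $p>p_c$, the probability that a cube of side $2M$ is sound tends to 1 as $M\to\infty$.*

A *contour* around $z\in\mathbb Z^d$ is a finite set of edges that separates $z$ from infinity and is minimal with this property.

**Theorem 3.3** (Peierls bound; see Babson and Benjamini, 1999). *For $d\ge2$ there is $K=K(d)$ such that at most $K^s$ contours around a given site have $s$ edges.*

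### 3.6. Matching upper bounds

The *merge rule* takes for $\mathcal B_t$ the finest partition of $k_t$ with two properties. Neighbors share a cluster, and staying targets that shared a cluster at time $t-1$ still do.

**Theorem 3.4.** *Let $p<p_c$ and assume (A1). There are $C,\alpha>0$, depending only on $d$, $p$ and $R$, such that the merge rule gives $\mathcal E_T\le CN^{-\alpha}$ for all $n$, $T$ and $N$.*

**Theorem 3.5.** *Assume (A1) and (A2), and let $p$ be arbitrary. Tile $\mathbb Z^d$ by translates of $\{1,\dots,L\}^d$ under $L\mathbb Z^d$, where*

$$
L=\max\Big\{1,\Big\lfloor\Big(\frac{\log N}{8\log(2\rho R)}\Big)^{1/d}\Big\rfloor\Big\}.
$$

*Use the intersections of these cubes with $k_t$ as clusters. Then $\mathcal E_T\le C(\log N)^{-1/d}$ for all $n$, $T$ and $N\ge2$, where $C=C(d,R)$.*

Together with Theorem 3.1, these results give the table in Subsection 1.2. Under (A1) and (A2) with $R>1$, accuracy $\varepsilon$ costs polynomially many particles in $1/\varepsilon$ below $p_c$. Above $p_c$ it costs $\exp(\Theta(\varepsilon^{-d}))$ in the worst case. Below $p_c$, every rule with a bounded window loses the whole gain. The merge rule escapes this because $\mathcal B_{t-1}$ summarizes arbitrarily old contacts.

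Two more known results enter the proofs.

**Theorem 3.6** (Kesten, 1982; Menshikov, 1986; Aizenman and Barsky, 1987). *For $p<p_c$, the number of sites in the open component of the origin has a finite exponential moment of some positive order.*

**Theorem 3.7** (Dobrushin comparison; Georgii, 2011, Theorem 8.20). *Let $\mu$ and $\overline\mu$ be probability measures on a finite product of Polish spaces. Let $\Gamma_{ii'}$ be half the largest total variation change in the $\mu$-conditional law of coordinate $i$, given all others, caused by changing coordinate $i'$. Suppose that all row sums of $\Gamma$ are less than 1, and that the single-coordinate conditional laws of $\mu$ and $\overline\mu$ agree at every coordinate outside a set $I_0$. Then their $i$-marginals are at distance at most*

$$
2\sum_{l\ge0}\sum_{i'\in I_0}(\Gamma^l)_{ii'}.
$$

## 4. Examples

We first build the models of Theorem 3.1. We then discuss the planar grid and a time-homogeneous variant.

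### 4.1. The wire model

Fix an integer $\ell\ge1$ and $\lambda\in(0,1)$, and put $\tau=\ell+1$. The construction is repeated independently in each period $\{T-\ell,\dots,T\}$, where $T$ is a positive multiple of $\tau$. Write $S=T-1$.

A *wire* $\omega$ is a self-avoiding path of at most $\ell$ edges in $\{T-\ell,\dots,S\}\times V$ from $(S,u)$ to $(S,v)$, with $u\ne v$. It is *open* if all its sites are open. Its *extension* adds $(T,u)$ and $(T,v)$ at the two ends. Its *probe* is a fixed shortest path $u=v_0,\dots,v_q=v$ in $V$, so that $1\le q\le\ell$.

Every wire has its own set of $\pm1$-valued bits:

- a *spin* $a_i$ at each site $i$ of its extension;
- a *parity bit* $\sigma_e$ for each spatial edge $e$ of the wire, stored at the first endpoint of $e$;
- a *relay bit* $r_l$ at $(T,v_l)$ for $1\le l\le q$. We also write $r_0=a_{(T,u)}$.

In addition, each site $(S,v)$ stores one bit $\zeta^v$. No site stores more than $D=D(d,\ell)$ bits. After padding with idle bits, we take both single-site spaces to be $\{\pm1\}^D$, with the uniform probability as reference measure. Write $y_e$ and $y_\zeta^v$ for the observation coordinates that correspond to $\sigma_e$ and $\zeta^v$.

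The local functions are products of the following factors. A factor is included only if every site that it involves is open.

| Factor | One for each | Belongs to |
|---|---|---|
| $1+\lambda a_{(t-1,w)}a_{(t,w)}$ | temporal edge of an extension | $f_t^w$ |
| $1+\lambda\sigma_ea_ia_{i'}$ | spatial edge $e=\{i,i'\}$ of a wire | $\widetilde f$ at the site of $\sigma_e$ |
| $1+\lambda r_{l-1}r_l$ | relay bit | $\widetilde f$ at the site of $r_l$ |
| $1+\lambda y_e\sigma_e$ | parity bit | $g$ at the site of $\sigma_e$ |
| $1+\lambda y_\zeta^v\zeta^v$ | site $(S,v)$ | $g_S^v$ |

Each local function has at most $D$ factors. We choose $\lambda$ so small that all of these functions lie in $[1-\delta,1+\delta]$.

This is a properly normalized hidden Markov model. Each $f_t^v$ and $g_t^v$ is a density. The product of the $\widetilde f_t^v$ averages to 1 over the parity and relay bits, which do not occur in $f$; the relay bits are averaged in decreasing order of $l$.

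The observations along an open wire correlate its two end spins. The probe then carries one of them to the site of the other. The correlation becomes the mean of

$$
h_\omega=r_q\,a_{(T,v)},
$$

which is a function of the single state $x_T^v$.

### 4.2. The planar grid at density one half

At $p=1/2$ all identifier sets are equally likely, which is the most favorable case for the regional condition in Assumption 3.1 of Ning (2024). Take $d=2$. The site threshold of $\mathbb Z^2$ exceeds $1/2$ (van den Berg and Ermakov, 1996), so the interaction graph is subcritical at every time. The site threshold of $\mathbb Z^3$ is below $1/2$ (Campanino and Russo, 1985). By Theorem 3.1, no online rule guarantees a rate better than $(\log N)^{-1/2}$.

Three consecutive sites $u,w,v$ already show why the current graph is misleading. Let $k_1=k_3=\{u,w,v\}$ and $k_2=\{u,v\}$, and use the connected components of $k_t$ as clusters. Apply the construction above with $T=3$ to the single wire

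$$
(2,u),\ (1,u),\ (1,w),\ (1,v),\ (2,v).
$$

The computation in Lemma S1.1 gives $|\pi_3(h_\omega)|=\lambda^{10}$. The cluster filter without sampling gives 0, since it makes the two spins independent and uniform at time 2.

No cluster here has a boundary in the sense of Ning (2024), and the assumptions of that paper hold for small $\lambda$. Its bias bound (Theorem 3.2 there) is then zero. If one prefers a nonempty boundary, adding a distant pair of separated neighbors makes the bound arbitrarily small. That theorem therefore fails as stated, because its notion of boundary ignores earlier contacts. We use none of that paper's theorems.

### 4.3. A time-homogeneous example for two-site marginals

The wires are needed only to obtain single-site errors in a normalized model. For two-site errors, an Ising field suffices.

Let $x^v=(a^v,\zeta^v)\in\{\pm1\}^2$. Take $f_t^v=1+\lambda a_{t-1}^va_t^v$ for staying targets and $f_t^v=1$ for entering ones. Give each pair of present neighbors the factor $1+\lambda a^ua^v$, assigned to one of them, and let $g_t^v=1+\lambda y^v\zeta^v$. These interactions are unnormalized, so we define $\pi_t$ by (1), with arbitrary data.

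Suppose an open path of at most $\ell$ edges, at times up to $S$, joins $(S,u)$ to $(S,v)$. Correlations in a ferromagnet increase with the couplings (Griffiths, 1967), so $\pi_S(a^ua^v)\ge\lambda^\ell$. By symmetry, $\pi_S(a^u)=0$. If $u$ and $v$ lie in different clusters, then $|\widehat\pi_S(a^ua^v)|\le|\widehat\pi_S(a^u)|$, and hence

$$
|\widehat\pi_S(a^ua^v)-\pi_S(a^ua^v)|+|\widehat\pi_S(a^u)-\pi_S(a^u)|\ge\lambda^\ell.
$$

Use this in place of Lemma S1.3 in the proof of Theorem 3.1. In cases (a) and (b), for $n\ge C(\log N)^{1/d}$ and at every time $S\ge\ell$, we get

$$
n^{-d}\,\mathbb E\sum_{u,v\in k_S:\ \|u-v\|_1\le\ell}|\!|\!|\widehat\pi_S-\pi_S|\!|\!|_{\{u,v\}}\ge c(\log N)^{-1/d}.
$$

# Supplementary material

## S1. Preliminary proofs

Fix a period of the wire model, with final times $S$ and $T$, and fix an online rule. Call a wire *cut* if it is open and its endpoints lie in different clusters of $\mathcal B_S$. Let $F$ be the number of cut wires. Let $U_b$ be the number of targets in $k_S$ whose cluster has at least $b$ sites.

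The first three lemmas bound the error from below in terms of $U_b$ and $F$. The remaining two results show that $U_b$ and $F$ cannot both be small.

**Lemma S1.1.** *For all data and all $v\in k_S$, we have $\pi_S(\zeta^v)=\lambda y_\zeta^v$. If a wire $\omega$ from $(S,u)$ to $(S,v)$ is open, then $\pi_S(a_{(S,u)})=0$. If its probe also lies in $k_T$, then $|\pi_T(h_\omega)|\ge\lambda^{3\ell+2}$.*

*Proof.* The posterior factorizes over the wires and the bits $\zeta^v$, which gives the first claim. Averaging over a parity bit replaces its two factors by $1+\lambda^2y_ea_ia_{i'}$. The spins of an open wire thus form an Ising chain with zero field, and each has mean zero.

If the probe is present, the sequence $r_q,\dots,r_1,a_{(T,u)},\dots,a_{(T,v)}$ is again such a chain. The products of consecutive terms are independent, and their total product is $h_\omega$. The at most $\ell$ links of the wire have means $\lambda$ or $\pm\lambda^2$. The other $q+2\le\ell+2$ links have mean $\lambda$. ∎

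**Lemma S1.2.** *Let $b_N=8\lambda^{-2}\log N$. Then $n^d\mathcal E_S\ge\frac\lambda2\,\mathbb EU_{b_N}$.*

*Proof.* Condition on $(k,y)$, the seed, and the particles drawn before time $S$. This fixes $\mathcal B_S$. The particle bits $\zeta^{v,j}$ are then independent and uniform. For any cluster $B$, whatever its weights,

$$
\sum_{v\in B}y_\zeta^v\,\widehat\pi_S(\zeta^v)\le\max_{j\le N}\sum_{v\in B}y_\zeta^v\zeta^{v,j}.
$$

By the sub-Gaussian maximal inequality, the right side has mean at most $\sqrt{2|B|\log N}$. This is at most $\lambda|B|/2$ if $|B|\ge b_N$. The same sum with $\pi_S$ in place of $\widehat\pi_S$ equals $\lambda|B|$. Subtracting and summing over the large clusters gives

$$
\mathbb E\sum_{v\in k_S}|\widehat\pi_S(\zeta^v)-\pi_S(\zeta^v)|\ge\frac\lambda2\,\mathbb EU_{b_N}.
$$

The left side is at most $n^d\mathcal E_S$. ∎

**Lemma S1.3.** *For every $N$, we have $n^d(\mathcal E_S+\mathcal E_T)\ge D^{-1}p^{\ell+1}\lambda^{3\ell+2}\,\mathbb EF$.*

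*Proof.* Let $\mathcal F$ be generated by $(k,y)$, the seed, and the particles up to time $S$. Both $\widehat\pi_S$ and $\mathcal B_T$ are $\mathcal F$-measurable. Fix a wire $\omega$ from $(S,u)$ to $(S,v)$. Let $\mathcal A_\omega\in\mathcal F$ be the event that $\omega$ is cut and its probe lies in $k_T$.

**Step 1.** We show that the weights at time $T$ are conditionally independent of the spins. Given $\mathcal F$, the relay bits of the new particles are uniform and independent, both of each other and of all spins. Replace each relay bit $r_l$ that carries a factor by $\xi_l=r_{l-1}r_l$. For fixed spins this change of variables is a bijection. Hence the array $\xi$, taken over all wires and all particles, is independent of the spins. At time $T$ we have $g_T^w=1$, and $\widetilde f_T^w$ contains only relay factors. All weights are therefore functions of $\xi$.

**Step 2.** Work on $\mathcal A_\omega$, and let $B\in\mathcal B_T$ contain $v$. We have $h_\omega=\xi_1\cdots\xi_q\,a_{(T,u)}a_{(T,v)}$. Since $\omega$ is cut, its end spins are independent under $\widehat\pi_S$. Step 1 gives

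$$
\mathbb E[\widehat\pi_T(h_\omega)\mid\mathcal F]
=\mathbb E\Big[\sum_jW_T^{B,j}\xi_1^j\cdots\xi_q^j\,\Big|\,\mathcal F\Big]\,
\lambda^2\,\widehat\pi_S(a_{(S,u)})\,\widehat\pi_S(a_{(S,v)}).
$$

The modulus of this expression is at most $|\widehat\pi_S(a_{(S,u)})|$. By Lemma S1.1, on $\mathcal A_\omega$,

$$
\lambda^{3\ell+2}\le
\mathbb E\big[\,|\widehat\pi_T(h_\omega)-\pi_T(h_\omega)|\mid\mathcal F\big]
+|\widehat\pi_S(a_{(S,u)})-\pi_S(a_{(S,u)})|.\tag{S1}
$$

**Step 3.** Since the rule is online, $k_T$ is independent of the event that $\omega$ is cut. Thus $\mathbb P(\mathcal A_\omega)\ge p^{\ell+1}\mathbb P(\omega\text{ is cut})$. Integrate (S1) over $\mathcal A_\omega$ and sum over $\omega$. Each site is an endpoint of at most $D$ wires, so the right sides add up to at most $Dn^d(\mathcal E_T+\mathcal E_S)$. ∎

The next lemma is an isoperimetric inequality for a randomly damaged grid. The partition in it may depend on the damage in any way.

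**Lemma S1.4.** *There is $\eta=\eta(d)>0$ with the following property. Declare each edge of $\mathbb Z^d$ good or bad at random. Suppose that each edge is bad with probability at most $\eta$, and that any family of edges at mutual distance at least 2 has independent states.*

*Let $\beta\ge1$, and let $\Lambda$ be a cube of side $n'\ge8\beta^{1/d}$ with an arbitrary random partition. Let $U'$ count the sites in classes of size at least $\beta$. Let $F'$ count the good edges that join different classes. Then*

$$
\mathbb EU'+\beta^{1/d}\,\mathbb EF'\ge(n')^d/4.
$$

*Proof.* Call $z$ *regular* if every contour around it has at least half of its edges good. For some $K'=K'(d)$, any set of at least $s/2$ edges contains at least $s/K'$ edges at mutual distance at least 2. By Theorem 3.3, the probability that $z$ is not regular is at most

$$
\sum_{s\ge1}\big(2K\eta^{1/K'}\big)^s.
$$

Choose $\eta$ so that this is at most $1/2$. The number $Z$ of regular sites in $\Lambda$ then satisfies $\mathbb EZ\ge(n')^d/2$.

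Let $A\subset\mathbb Z^d$ be finite and connected. The edges from $A$ to the infinite component of its complement form a contour around each site of $A$. Every axis-parallel line that meets $A$ contains at least two of these edges. By the Loomis–Whitney and arithmetic–geometric mean inequalities, the contour has at least $2d|A|^{1-1/d}$ edges.

Split the classes into connected components. Keep the components $A$ that contain a regular site and have $|A|<\beta$. They cover at least $Z-U'$ sites, and each has at least $d|A|\beta^{-1/d}$ good boundary edges. Such an edge either joins two classes, in which case it is counted at most twice, or is one of the $2d(n')^{d-1}$ edges that leave $\Lambda$. Therefore

$$
d\beta^{-1/d}(Z-U')\le2F'+2d(n')^{d-1}.
$$

Since $d\ge2$ and $n'\ge8\beta^{1/d}$, we obtain $Z\le U'+\beta^{1/d}F'+(n')^d/4$. Taking expectations completes the proof. ∎

**Proposition S1.5.** *In each case of Theorem 3.1 there are $\ell$, $c_1>0$ and $C_1$, depending only on $d$, $p$ and $m$, such that every rule in the class satisfies*

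$$
\mathbb EU_b+b^{1/d}\,\mathbb EF\ge c_1n^d
\qquad\text{whenever }b\ge1\text{ and }n\ge C_1b^{1/d}.
$$

*Proof.* The argument involves only the open sites and $\mathcal B_S$, and it applies to any $S\ge\ell$. Extend the percolation independently to all of $\mathbb Z^{d+1}$. For an integer $M$ and $z\in\mathbb Z^d$, put $V_z=Mz+\{1,\dots,2M\}^d$.

In each case we define when $z$ is *anchored*, using only sites whose spatial coordinate lies in $V_z$. An anchored $z$ receives an *anchor* $u_z\in V_z$ with $(S,u_z)$ open. An edge of $\mathbb Z^d$ is good if both its ends are anchored. We choose $M$ so that $z$ is anchored with probability at least $1-\eta/2$. The sets $V_z$ and $V_{z'}$ are disjoint when $z$ and $z'$ are at distance at least 2, so Lemma S1.4 applies.

**Step 1.** We reduce the claim to finding wires between anchors. Put $n'=\lfloor n/M\rfloor-1$ and $\Lambda=\{0,\dots,n'-1\}^d$. Then $V_z\subseteq V$ for $z\in\Lambda$. Place two anchored sites of $\Lambda$ in the same class if their anchors share a cluster of $\mathcal B_S$. Make all other sites singletons.

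Take $\beta=2^db$ and $C_1=32M$, so that $n'\ge n/(2M)\ge8\beta^{1/d}$. A target is the anchor of at most $2^d$ sites. Hence $U'\le2^dU_b$.

Let $\mathcal P$ be the set of pairs $(u_z,u_{z'})$ that arise from the edges counted by $F'$. Then $F'\le4^d|\mathcal P|$, and Lemma S1.4 gives

$$
2^d\,\mathbb EU_b+2\cdot4^d\,b^{1/d}\,\mathbb E|\mathcal P|\ge\frac14\Big(\frac n{2M}\Big)^d.
$$

The two targets of a pair in $\mathcal P$ lie in different clusters. It remains to prove $\mathbb EF\ge p^\ell\,\mathbb E|\mathcal P|$.

**Step 2.** In case (a), call $z$ anchored if the cube $Q_z=\{S-2M+1,\dots,S\}\times V_z$ is sound. Theorem 3.2 provides $M$. The large component of $Q_z$ meets the face at time $S$, and we let $(S,u_z)$ be its first site there in lexicographic order.

Let $z$ and $z'$ be adjacent and anchored. The large component of $Q_z$ crosses $Q_z$ in the direction of $z'-z$. It therefore contains a path of diameter at least $M-1$ inside $Q_z\cap Q_{z'}$. Since $Q_{z'}$ is sound, this path also belongs to the large component of $Q_{z'}$.

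The two anchors are thus joined by an open self-avoiding path in $Q_z\cup Q_{z'}$. With $\ell=2(2M)^{d+1}$, this path is a wire whenever the pair belongs to $\mathcal P$. Hence $F\ge|\mathcal P|$.

**Step 3.** In case (b), call $z$ anchored if some site of $V_z$ is open at all times $S-m+1,\dots,S$. Let $u_z$ be the first such site. The probability that there is none is $(1-p^m)^{(2M)^d}$, which is at most $\eta/2$ for large $M$.

Put $\ell=2m+3dM$. For $(u,v)\in\mathcal P$, consider the wire that descends from $(S,u)$ to $(S-m,u)$, follows a fixed shortest spatial path to $(S-m,v)$, and ascends to $(S,v)$. Its sites after time $S-m$ are open.

The set $\mathcal P$ is determined by $k_{S-m+1},\dots,k_S$ and the seed, and $k_{S-m}$ is independent of these. So the wire is open with conditional probability at least $p^\ell$. Hence $\mathbb EF\ge p^\ell\,\mathbb E|\mathcal P|$. ∎

## S2. Proofs of the main theorems

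Let $\mathsf S^N\mu$ be the empirical measure of $N$ independent draws from $\mu$. The upper bounds use two standard facts from Rebeschini and van Handel (2015a, Section 1.1 and Lemma 4.2).

**(F1)** We have $|\!|\!|\mathsf S^N\mu-\mu|\!|\!|\le N^{-1/2}$, and nonrandom Markov kernels do not increase $|\!|\!|\cdot|\!|\!|$.

**(F2)** Reweighting two measures by a function of ratio at most $\kappa$ multiplies their total variation distance by at most $2\kappa$. The same holds for $|\!|\!|\cdot|\!|\!|$ if the function is nonrandom given $(k,y)$.

### S2.1. Proof of Theorem 3.1

Take $\ell$ from Proposition S1.5. Then choose $\lambda$ as in Subsection 4.1. Neither choice depends on $n$ or $N$.

Apply the proposition with $b=b_N\ge1$. By Lemmas S1.2 and S1.3,

$$
c_1\le\frac2\lambda\,\mathcal E_S+\frac{D\,b_N^{1/d}}{p^{\ell+1}\lambda^{3\ell+2}}\,(\mathcal E_S+\mathcal E_T).
$$

Since $b_N=8\lambda^{-2}\log N$, this is the first assertion.

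If all clusters have at most $b$ sites, then $U_{2b}=0$. The proposition gives $\mathbb EF\ge c_1(2b)^{-1/d}n^d$, and Lemma S1.3 gives the second assertion. ∎

### S2.2. Proof of Theorem 3.4

Fix $(k,y)$. Consider the components of the open sites in $\{1,\dots,t\}\times V$. An open path in this set between two sites at time $t$ splits into spatial edges at time $t$ and excursions into the past. Each excursion joins two staying targets. By induction, the clusters of the merge rule are exactly the nonempty time-$t$ sections of these components.

Let $\mathcal C(B)$ be the component of $B\in\mathcal B_t$. Call the clusters $B'\in\mathcal B_{t-1}$ that meet $B$ its *parents*. Then $\mathcal C(B)$ is the disjoint union of $\{t\}\times B$ and the sets $\mathcal C(B')$. Different clusters have no parent in common.

No factor of the model joins two components. Writing $\mathsf C_t^B$ and $\mathsf P_t^B$ for the operators restricted to $B$, we therefore have

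$$
\pi_t^B=\mathsf C_t^B\mathsf P_t^B\bigotimes_{B'}\pi_{t-1}^{B'},
\qquad
\widehat\pi_t^B=\mathsf C_t^B\mathsf S^N\mathsf P_t^B\bigotimes_{B'}\widehat\pi_{t-1}^{B'},
$$

where the products run over the parents. By induction, the random measures $\widehat\pi_t^B$, $B\in\mathcal B_t$, are independent.

Put $\varepsilon(B)=\sqrt N\,|\!|\!|\widehat\pi_t^B-\pi_t^B|\!|\!|$. Replace the parent measures one at a time, conditioning on the others. By independence, (F1) and (F2),

$$
\varepsilon(B)\le2R^{|B|}\Big(1+\sum_{B'}\varepsilon(B')\Big).
$$

It follows that $1+\varepsilon(B)\le(3R)^{|B|}\prod_{B'}(1+\varepsilon(B'))$. By induction, $\varepsilon(B)\le(3R)^{|\mathcal C(B)|}$.

The error at a site is also at most 2, and $\min\{2,x\}\le2x^\theta$ for $\theta\in(0,1]$. Let $\mathcal C_0$ be the open component of the origin in $\mathbb Z^{d+1}$. Then

$$
\mathcal E_T\le2N^{-\theta/2}\,\mathbb E\big[(3R)^{\theta|\mathcal C_0|}\big].
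$$

By Theorem 3.6, the expectation is finite for small $\theta>0$. ∎

### S2.3. Proof of Theorem 3.5

Fix $(k,y)$ and $v\in k_T$. Let $Q$ be the cube that contains $v$, and put

$$
B_t=Q\cap k_t,\quad
s=\min\{L,\operatorname{dist}(v,V\setminus Q)\},\quad
t_0=\max\{1,T-s+1\},\quad
\kappa=(\rho R)^{L^d}.
$$

Prediction acts site by site. Hence $\mathsf P_t\widehat\pi_{t-1}=\nu_t\otimes\nu_t'$, where $\nu_t$ lives on $B_t$ and $\nu_t'$ on $k_t\setminus Q$. From now on $\mathsf P_t$ denotes the restriction of the kernel to $Q$, so that $\nu_t=\mathsf P_t\widehat\pi_{t-1}^{B_{t-1}}$.

Let $\mathsf H_t$ reweight by the random function

$$
H_t(x^{B_t})=\int\prod_{w\in B_t}G_t^w\,d\nu_t',
$$

whose ratio is at most $R^{L^d}$. Put $\Phi_t=\mathsf H_T\mathsf P_T\cdots\mathsf P_{t+1}\mathsf H_t$. We compare both filters with $\Phi_{t_0}\nu_{t_0}$.

**Step 1.** We bound the sampling error. Apply (F1) and (F2) to $\nu_t\otimes\nu_t'$ with the weight $\prod_{w\in B_t}G_t^w$. This gives

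$$
|\!|\!|\widehat\pi_t^{B_t}-\mathsf H_t\nu_t|\!|\!|\le2R^{L^d}N^{-1/2}.\tag{S2}
$$

The kernel $\mathsf P_{t+1}$ has density at most $\rho^{L^d}$ with respect to its value at any fixed state. Apply (S2) to this density, as a function of the old state, and integrate over the new state. Minkowski's integral inequality gives

$$
\mathbb E\big[\|\nu_{t+1}-\mathsf P_{t+1}\mathsf H_t\nu_t\|^2\mid k,y\big]^{1/2}\le2\kappa N^{-1/2}.
$$

The map $\Phi_t$ reweights by the function $H_t\,\mathsf P_{t+1}(H_{t+1}\cdots\mathsf P_TH_T)$ and then applies a Markov kernel. That function has ratio at most $\kappa$. By (F2), $\Phi_t$ is $2\kappa$-Lipschitz in total variation for every realization of the particles.

Now write

$$
\widehat\pi_T^{B_T}-\Phi_{t_0}\nu_{t_0}
=\big(\widehat\pi_T^{B_T}-\mathsf H_T\nu_T\big)
+\sum_{t=t_0}^{T-1}\big(\Phi_{t+1}\nu_{t+1}-\Phi_{t+1}\mathsf P_{t+1}\mathsf H_t\nu_t\big).
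$$

There are at most $L$ terms in all, so

$$
|\!|\!|\widehat\pi_T^{B_T}-\Phi_{t_0}\nu_{t_0}|\!|\!|\le4L\kappa^2N^{-1/2}.\tag{S3}
$$

**Step 2.** We bound the effect of the boundary, for each realization of the particles. Let $\mu$ be the posterior of the states at all open sites up to time $T$. Let $\overline\mu$ be the measure proportional to

$$
\nu_{t_0}(dx_{t_0})H_{t_0}(x_{t_0})\prod_{t=t_0+1}^T\mathsf P_t(x_{t-1},dx_t)H_t(x_t)
$$

on the open sites of $\{t_0,\dots,T\}\times Q$, extended to the other open sites by arbitrary independent coordinates. The $(T,v)$-marginals of $\mu$ and $\overline\mu$ are the $v$-marginals of $\pi_T$ and $\Phi_{t_0}\nu_{t_0}$.

Under $\mu$, the conditional density at a site $(t,w)$ is proportional to $g_t^w$ times at most $2d+3$ factors of ratio at most $\rho$. It therefore dominates $\rho^{-(2d+3)}$ times the density proportional to $g_t^w$. It depends only on sites within distance 2. By (A2), the matrix $\Gamma$ of Theorem 3.7 has range 2 and row sums at most $1/2$.

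Let $(t,w)$ be within distance $s-3$ of $(T,v)$. Then either $t>t_0$, or $t=t_0=1$ and $\nu_1$ is exact. Moreover, every $G_t^{w'}$ that involves $x_t^w$ involves only sites of $Q$, so it factors out of the integral that defines $H_t$. The conditional laws of $\mu$ and $\overline\mu$ thus agree at $(t,w)$.

By Theorem 3.7, the two marginals are at distance at most

$$
2\sum_{l\ge(s-2)/2}2^{-l}\le8\cdot2^{-s/2}.\tag{S4}
$$

**Step 3.** We average over $v$. In each direction, at most $n/L$ walls between cubes lie inside $V$. Each value $s<L$ therefore occurs for at most a fraction $2d/L$ of the sites. By (S3) and (S4),

$$
\mathcal E_T\le4L\kappa^2N^{-1/2}+8\cdot2^{-L/2}+\frac{16d}L\sum_{s\ge1}2^{-s/2}.
$$

If $\log N\ge8\log(2\rho R)$, the choice of $L$ gives $L\kappa^2\le(2\rho R)^{2L^d}\le N^{1/4}$. Then $\mathcal E_T\le4N^{-1/4}+C/L$, which is the claimed bound. The remaining values of $N$ are bounded in terms of $d$ and $R$, and are covered by $\mathcal E_T\le2$. ∎
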